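\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{myprob}{Problem}[section]
\newtheorem{mydef}{Definition}[section]
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{myassump}{Assumption}[section]
\newtheorem{myremark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bR}{\overline{\mathcal{R}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bPi}{\overline{\Pi}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\title{\bf Linear-Quadratic Mean Field Games with Controlled Common Noise: When Vanishing Delays Create a New Noise}
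\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad This paper asks whether the mean field limit of a linear-quadratic game with common noise survives arbitrarily small observation delays. Strategies are open-loop, the coefficients are deterministic, the matrix coefficients are Lipschitz in time, and the two limiting Riccati equations of the undelayed game are assumed solvable. The answer depends on one matrix $J(t)$, which vanishes unless the control enters the common volatility. First, we prove that the $N$-player games are uniformly solvable under all small delays if and only if $J(t)$ never has a real eigenvalue greater than one. Next, we determine all limits of the state average along approximate equilibria with uniformly square-integrable average controls. They solve the usual mean field equation with an additional martingale noise, generated by the eigenvectors of those eigenvalues. Then we show that exact equilibria cannot avoid this effect. If those eigenvalues are simple, the common noise excites one of them, and the delays are evenly spread over a small interval of length at least of order $1/N$, then every Nash equilibrium stays a fixed distance from the solution of the fixed-point method. Finally, we solve a hedging game in which the undelayed equilibrium is a perfect hedge, whereas vanishing delays can turn the average hedging error into an independent Brownian motion.

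\section{Introduction}

{\it Mean field games} (MFGs) describe large populations of strategic agents who interact through averages. They are used in the expectation that fine details of the finite game are forgotten as the population grows. One such detail is the time an agent needs to react to news. It is never zero and it differs from agent to agent, but it is usually left out of the model.

There are two standard routes to the limit. The direct method solves the $N$-player game and lets $N\to\infty$ (Lasry and Lions \cite{LL}). The fixed-point method solves the problem of one agent and imposes a consistency condition (Huang et al. \cite{HCM}). Huang and Zhou \cite{HZ} compared the two for {\it linear-quadratic} (LQ) games. For uncontrolled volatilities, Lacker \cite{La} identified the limits of open-loop approximate equilibria with the weak solutions of Carmona et al. \cite{CDL}. Cirant et al. \cite{CJR} showed that open-loop, closed-loop and distributed equilibria are close under monotonicity.

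Volatility control in MFGs is studied, among others, by Barrasso and Touzi \cite{BT} and Bayraktar and Horikawa \cite{BH}. Recently, Si and Shi \cite{SS} treated a general LQ game in which the state, the control and the state average enter both the individual and the common volatility, and found that the two methods give the same strategies. Their agents observe the common noise instantly. They also assume that a certain matrix, denoted $\bR$ below, is positive, although the feedback formulas use only its inverse. We show that these two hypotheses are linked. Invertibility is enough when observation is instantaneous. When $\bR$ is symmetric, positivity is exactly the condition under which the games remain uniformly solvable with small delays.

Several earlier ideas are close to ours. In static games with linear best responses, Bergemann and Morris \cite{BM} described the equilibrium second moments across information structures, and Miyashita and Ui \cite{MU} showed that a real eigenvalue at least one leads to multiplicity or nonexistence for suitable signals. Our eigenvalue condition and our cone of covariances are counterparts of these results. That rapidly oscillating integrands produce new Brownian motions is classical in relaxed control \cite{EM}, and it is a known obstacle when the common noise is controlled \cite{DPT}. Heterogeneous delays of fixed size appear in the Stackelberg games of Bensoussan et al. \cite{BCY}, and the loss of feedback stability under small delays goes back at least to Datko et al. \cite{DLP}. None of these works considers the limit of Nash equilibria as the delays vanish.

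We study the game of \cite{SS}, with deterministic inhomogeneous terms, when each agent receives all information with a lag of at most $\delta$. Under Assumptions \ref{A1} and \ref{A2} (regular coefficients and solvable Riccati equations), the contributions are as follows.
\begin{itemize}
\item We give a necessary and sufficient condition for uniform solvability under all small delays: the matrix $J(t)$ in (\ref{J}) has no real eigenvalue greater than one. Under this condition, $\varepsilon$-Nash equilibria are within $O(1/N+\delta+\varepsilon)$ of the fixed-point solution in mean square (Theorem \ref{T1}).
\item Without this condition, we characterize all limits of the state average along approximate equilibria whose average controls are uniformly square-integrable. A new common noise can appear. Every admissible noise is attained with evenly spread delays, however fast they vanish (Theorem \ref{T2}).
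\item We prove that exact equilibria are forced away from the fixed-point solution. This requires that the eigenvalues greater than one are simple, that the common noise excites one of them, and that the delays are evenly spread with $N\delta$ bounded below. The result also covers $O(\delta^2)$-Nash equilibria (Theorem \ref{T3}). An example shows that both scales, $\delta\asymp1/N$ and $\varepsilon\asymp\delta^2$, are sharp (Theorem \ref{T4}).
\end{itemize}
In all these cases the undelayed game has a unique equilibrium for large $N$, and it converges to the fixed-point solution. The new noise is therefore caused by the delays.

The mechanism is a resonance. While a piece of news spreads, the fraction $s$ of agents who know it moves from $0$ to $1$. Their reactions to one another amplify the news by $(I-sJ)^{-1}$, which has a pole if $1/s$ is an eigenvalue of $J$. The resulting control lasts too briefly to contribute to the drift, but its contribution to the volatility does not average out.

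Section 2 formulates the problem. Section 3 contains the three general theorems. Section 4 treats the hedging game, and Section 5 concludes.

\section{Problem formulation}

Fix $T>0$. Let $W=(W_0,W_1,\dots,W_N)$ be a standard Brownian motion, and let $(\cF_t)$ be the augmented filtration generated by $W$ and the initial states. Let $\mathcal U$ be the space of progressively measurable $\mathbb R^k$-valued processes with $\|u\|^2:=\E\int_0^T|u|^2dt<\infty$. Put $\|X\|_*^2:=\E\sup_t|X(t)|^2$. For an $N$-tuple we write $u^{(N)}:=\frac1N\sum_iu_i$ and always use the averaged norms
\[
|\bu|^2:=\frac1N\sum_i|u_i|^2,\qquad \|\bu\|^2:=\frac1N\sum_i\|u_i\|^2 .
\]
The constants in $\lesssim$ and $O(\cdot)$ do not depend on $N$, $\delta$, $\varepsilon$, the strategies or the information of the agents. For processes and operators, $O(\cdot)$ refers to the norm.

Agent $i$ has the $\mathbb R^n$-valued state
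\begin{equation}\label{state}
\left\{\begin{aligned}
dx_i&=\big(Ax_i+Bu_i+Ex^{(N)}+f\big)dt+\sigma_i\,dW_i+\sigma_{i0}\,dW_0,\qquad x_i(0)=\xi_i,\\
\sigma_i&:=Cx_i+Du_i+Fx^{(N)}+g,\qquad \sigma_{i0}:=\wt Cx_i+\wt Du_i+\wt Fx^{(N)}+\wt g,
\end{aligned}\right.
\end{equation}
and, with $|x|_Q^2:=\langle Qx,x\rangle$, the cost
\begin{equation}\label{cost}
\mathcal J_i(\bu)=\frac12\E\Big[\int_0^T\big(|x_i-\Gamma_1x^{(N)}-\eta_1|_Q^2+|u_i-\eta_2|_R^2\big)dt+|x_i(T)-\Gamma_0x^{(N)}(T)-\eta_0|_G^2\Big].
\end{equation}

\begin{myassump}\label{A1}
All coefficients are deterministic. The matrix coefficients are Lipschitz in $t$, and $f,g,\wt g,\eta_1,\eta_2$ are bounded and measurable. The weights $Q,R,G$ are symmetric and may be indefinite. The $\xi_i$ are i.i.d., square-integrable and independent of $W$.
\end{myassump}

Random signals that solve linear equations driven by $W_0$ can be included by enlarging the state.

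\begin{mydef}
Let $0\le\delta\le T$. A $\delta$-pattern is a family of right-continuous filtrations $(\mathcal G^i_t)$, $1\le i\le N$, with
\[
\cF_{(t-\delta)^+}\subset\mathcal G^i_t\subset\cF_t .
\]
The staggered pattern is $\mathcal G^i_t=\cF_{(t-\delta_i)^+}$ with $\delta_i:=i\delta/N$.
\end{mydef}

The case $\delta=0$ is the centralized game of \cite{SS}. The definition covers fixed lags, asynchronous sampling and random transmission times. It also allows an agent to see its own noise at once and the common noise late.

Let $\mathcal U_i\subset\mathcal U$ consist of the $(\mathcal G^i_t)$-progressive controls. A profile $\bu\in\prod_i\mathcal U_i$ is called {\it admissible}. It is an {\it $\varepsilon$-Nash equilibrium} if
\[
\frac1N\sum_{i=1}^N\Big(\mathcal J_i(\bu)-\inf_{w\in\mathcal U_i}\mathcal J_i(w,u_{-i})\Big)\le\varepsilon .
\]
As in \cite{La}, the errors are averaged over the agents. For $\varepsilon=0$ this is a Nash equilibrium.

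A family of games is {\it uniformly solvable} if, for every $\mathbf h\in\mathcal U^N$, each game with the costs $\mathcal J_i+\E\int_0^T\langle h_i,u_i\rangle dt$ has exactly one Nash equilibrium, and this equilibrium is Lipschitz in $\mathbf h$ with one constant for the whole family.

\begin{myprob}
Decide when the games (\ref{state})--(\ref{cost}) are uniformly solvable for large $N$ and small $\delta$, and find the limits of their equilibria as $N\to\infty$ and $\delta\to0$.
\end{myprob}

\section{Main Result}

\subsection{The $N$-player game and its decoupling}

We first recall the limiting equations of the undelayed game. Set
\[
\begin{aligned}
\cR&:=R+D^\top PD+\wt D^\top P\wt D,&\qquad \bR&:=\cR+\wt D^\top K\wt D,\\
\wt P&:=B^\top P+D^\top PC+\wt D^\top P\wt C,& L&:=\wt P^\top+KB+\wt C^\top K\wt D,\\
\wt K&:=B^\top K+D^\top PF+\wt D^\top P\wt F+\wt D^\top K(\wt C+\wt F),\\
\Phi&:=B^\top\varphi+D^\top Pg+\wt D^\top(P+K)\wt g-R\eta_2,
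\end{aligned}
\]
where $P(T)=G$, $K(T)=-G\Gamma_0$, $\varphi(T)=-G\eta_0$ and
\begin{align}
&\dot P+PA+A^\top P+C^\top PC+\wt C^\top P\wt C+Q-\wt P^\top\cR^{-1}\wt P=0,\label{P}\\
&\dot K+K(A+E)+A^\top K+PE+C^\top PF+\wt C^\top P\wt F+\wt C^\top K(\wt C+\wt F)\notag\\
&\qquad-Q\Gamma_1+\wt P^\top\cR^{-1}\wt P-L\bR^{-1}(\wt P+\wt K)=0,\label{K}\\
&\dot\varphi+A^\top\varphi+(P+K)f+C^\top Pg+\wt C^\top(P+K)\wt g-Q\eta_1-L\bR^{-1}\Phi=0.\label{phi}
\end{align}
Up to misprints, these are the equations of \cite{SS}. They are verified in the proof of Lemma \ref{L1}.

\begin{myassump}\label{A2}
Equations (\ref{P}) and (\ref{K}) have solutions on $[0,T]$ such that $\cR(t)>0$ and $\bR(t)$ is invertible for every $t$.
\end{myassump}

Assumptions \ref{A1} and \ref{A2} hold throughout Section 3. The linear equation (\ref{phi}) is then solvable. Put $\Theta:=-\bR^{-1}(\wt P+\wt K)$. The fixed-point method gives the mean field
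\[
d\bar x=\big((A+E)\bar x+B\bar u+f\big)dt+\bar\sigma\,dW_0,\qquad \bar x(0)=\E\xi_1,
\]
where $\bar u:=\Theta\bar x-\bR^{-1}\Phi$ and $\bar\sigma:=(\wt C+\wt F)\bar x+\wt D\bar u+\wt g$. Its decentralized profile $\bar\bu$ is
\[
\bar u_i:=\bar u-\cR^{-1}\wt P(\bar x_i-\bar x),
\]
where $\bar x_i$ solves (\ref{state}) with $(\bar u_i,\bar x)$ in place of $(u_i,x^{(N)})$. Our results are stated in terms of the $k\times k$ matrix
\begin{equation}\label{J}
J:=-\cR^{-1}\wt D^\top K\wt D=I-\cR^{-1}\bR .
\end{equation}
It is Lipschitz in $t$, and $1$ is never one of its eigenvalues.

We next factorize the gradient of the game. For any $\bu\in\mathcal U^N$, let $\cR\gamma_i(\bu)\in\mathcal U$ be the gradient of $\mathcal J_i$ with respect to $u_i\in\mathcal U$, and define
\begin{equation}\label{alpha}
\alpha_i(\bu):=u_i-Ju^{(N)}-Y_i,\qquad Y_i:=-\cR^{-1}\big(\wt Px_i+\wt Kx^{(N)}+\Phi\big).
\end{equation}
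The maps $\gamma,\alpha,Y$ are affine in $\bu$. Denote their linear parts by $\cN,\cA,\cY$. Thus $\cA=\cS-\cY$, where $(\cS\bu)_i:=u_i-Ju^{(N)}$. For $\alpha\in\mathcal U^N$ put
\[
(\mathcal D\alpha)_i:=\wt P^\top(\alpha_i-\alpha^{(N)})+L\bR^{-1}\cR\alpha^{(N)},
\]
solve the {\it backward stochastic differential equations} (BSDEs)
\begin{equation}\label{psi}
-d\psi_i=\big(A^\top\psi_i+C^\top Z_{ii}+\wt C^\top Z_{i0}+(\mathcal D\alpha)_i\big)dt-\sum_{j=0}^NZ_{ij}\,dW_j,\qquad\psi_i(T)=0,
\end{equation}
and set
\begin{equation}\label{B}
(\cB\alpha)_i:=\alpha_i+\cR^{-1}\big(B^\top\psi_i+D^\top Z_{ii}+\wt D^\top Z_{i0}\big).
\end{equation}
We use the following standard estimate \cite{Br}. If a Lipschitz BSDE has terminal value zero and its driver equals $b$ at $(\psi,Z)=0$, then
\begin{equation}\label{bsde}
\|\psi\|^2+\|Z\|^2\lesssim\E\Big(\int_0^T|b|\,dt\Big)^2,
\end{equation}
with a constant depending only on $T$ and the Lipschitz constant.

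Finally, let $\Pi_i$ be the orthogonal projection onto $\mathcal U_i$, so that $(\Pi_iX)(t)=\E[X(t)|\mathcal G^i_t]$ for a.e. $t$. Write $\Pi\bu:=(\Pi_iu_i)_i$, $\Pi^\perp:=I-\Pi$ and $\bPi:=\frac1N\sum_i\Pi_i$.

\begin{mylem}\label{L1}
For all large $N$ the following hold.

(i) The operators $\cS,\cA,\cB,\cN$ and their inverses are bounded uniformly in $N$, and
\begin{equation}\label{factor}
\gamma(\bu)=\cB\alpha(\bu)+O\big((1+\|\bu\|)/N\big),\qquad \cN=\cB\cA+O(1/N).
\end{equation}

(ii) Each $\mathcal J_i$ is uniformly convex in $u_i$. The least $\varepsilon$ for which an admissible $\bu$ is $\varepsilon$-Nash lies between two constant multiples of $\|\Pi\gamma(\bu)\|^2$.

(iii) $\alpha(\bar\bu)=O(N^{-1/2})$.
\end{mylem}

\begin{proof}
Change $u_i$ by $w$, and let $y$ be the resulting change of $x_i$ when $x^{(N)}$ is held fixed. By Gronwall's inequality, the true changes of $x^{(N)}$ and $x_i$ are $O(\|w\|/N)$ and $y+O(\|w\|/N)$ in $\|\cdot\|_*$. By (\ref{P}) and It\^o's formula for $\langle Py,y\rangle$, the second variation of $\mathcal J_i$ is therefore
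\[
\big\|\cR^{1/2}(w+\cR^{-1}\wt Py)\big\|^2+O(\|w\|^2/N).
\]
The map $w\mapsto w+\cR^{-1}\wt Py$ has a bounded inverse, obtained by solving a linear SDE. This proves (ii).

The same comparison shows that, up to $O((1+\|\bu\|)/N)$ in the averaged norm, $\cR\gamma_i$ equals
\begin{equation}\label{frozen}
R(u_i-\eta_2)+B^\top p_i+D^\top q_{ii}+\wt D^\top q_{i0},
\end{equation}
where $p_i(T)=G(x_i(T)-\Gamma_0x^{(N)}(T)-\eta_0)$ and
\[
-dp_i=\big(A^\top p_i+C^\top q_{ii}+\wt C^\top q_{i0}+Q(x_i-\Gamma_1x^{(N)}-\eta_1)\big)dt-\sum_jq_{ij}\,dW_j .
\]
Put $\psi_i:=p_i-Px_i-Kx^{(N)}-\varphi$, and let $Z_{ij}$ be its diffusion coefficients. Then $\psi_i(T)=0$ and
\[
q_{ii}=(P+K/N)\sigma_i+Z_{ii},\qquad q_{i0}=P\sigma_{i0}+K\sigma_0^{(N)}+Z_{i0},
\]
where $\sigma_0^{(N)}$ is the average of the $\sigma_{j0}$. By It\^o's formula and (\ref{P})--(\ref{phi}), the driver of $\psi_i$ is
\[
\begin{aligned}
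&A^\top\psi_i+C^\top Z_{ii}+\wt C^\top Z_{i0}+\wt P^\top\big(u_i-u^{(N)}+\cR^{-1}\wt P(x_i-x^{(N)})\big)\\
&\qquad+L\big(u^{(N)}-\Theta x^{(N)}+\bR^{-1}\Phi\big)+C^\top K\sigma_i/N .
\end{aligned}
\]
This is the driver of (\ref{psi}) for $\alpha=\alpha(\bu)$, plus the last term. Moreover, (\ref{frozen}) equals
\[
\cR\alpha_i(\bu)+B^\top\psi_i+D^\top Z_{ii}+\wt D^\top Z_{i0}+D^\top K\sigma_i/N .
\]
Now (\ref{bsde}) gives the first identity in (\ref{factor}). The second is the same identity with zero inhomogeneous data.

The operator $\cS$ is invertible because $I-J$ is. To invert $\cA$, solve (\ref{alpha}) for $\bu$ in terms of $\alpha$ and the states, and substitute in (\ref{state}). To invert $\cB$, solve (\ref{B}) for $\alpha$ and substitute in (\ref{psi}). In the averaged norm, both resulting systems have Lipschitz constants independent of $N$. With (\ref{factor}), this proves (i).

Given $W_0$, the pairs $(\bar x_i,\bar u_i)$ are i.i.d. with mean $(\bar x,\bar u)$. Hence their averages are within $O(N^{-1/2})$ of $(\bar x,\bar u)$. By Gronwall's inequality, the true states under $\bar\bu$ are within $O(N^{-1/2})$ of the $\bar x_i$. Since $\bar u_i-J\bar u+\cR^{-1}(\wt P\bar x_i+\wt K\bar x+\Phi)=0$, we obtain (iii).
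\end{proof}

\subsection{The response to recent information}

Define the {\it recent part} of a square-integrable adapted process by
\[
(\Delta X)(t):=X(t)-\E\big[X(t)\,\big|\,\cF_{(t-\delta)^+}\big].
\]
The operator $\Delta$ is an orthogonal projection. It commutes with $\Pi_i$ and $\cS$, and $I-\Pi_i=(I-\Pi_i)\Delta$. Both $\Delta$ and $\Pi_i$ commute with multiplication by bounded processes that are progressive for $(\cF_{(t-\delta)^+})$, in particular by deterministic matrices.

By martingale representation,
\[
(\Delta X)(\tau)=\int_{(\tau-\delta)^+}^{\tau}\wh X(t,\tau-t)\,dW(t),\qquad
\|\Delta X\|^2=\E\int_0^T\!\!\int_0^\delta|\wh X(t,a)|^2\,da\,dt .
\]
The kernel $\wh X(t,a)$ is $\cF_t$-measurable, and we set it to zero for $t+a>T$. It measures the response of $X$, after a time $a$, to the news of time $t$.

The stochastic Fubini theorem gives two formulas. If $r=\Delta r$, then
\begin{equation}\label{I}
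\int_0^Tr\,dt=\int_0^T\cI r\,dW,\qquad (\cI r)(t):=\int_0^\delta\wh r(t,a)\,da,\qquad\|\cI r\|\le\sqrt\delta\,\|r\| .
\end{equation}
If $dX=b\,dt+\sigma\,dW$, then $\wh X(t,a)=\sigma(t)+\int_0^a\wh b(t,a')\,da'$ for $t+a\le T$.

Apply the second formula to the states, and let $\varsigma_i$ be the diffusion matrix of $Y_i$. Since the matrices in (\ref{alpha}) are Lipschitz and $\Phi$ is deterministic, there is a process $m\ge0$ such that, for $t+a\le T$,
\begin{equation}\label{m}
|\varsigma(t)|\le m(t),\qquad|\wh Y(t,a)-\varsigma(t)|\le\sqrt\delta\,m(t),\qquad\|m\|\lesssim1+\|\bu\| .
\end{equation}
The same argument applies to $\cY\bu$ and to $\bar\bu$. In particular,
\begin{equation}\label{small}
\|\Delta Y\|\lesssim\sqrt\delta\,(1+\|\bu\|),\qquad\|\Delta\cY\|\lesssim\sqrt\delta,\qquad\|\Delta\bar\bu\|\lesssim\sqrt\delta .
\end{equation}
The next lemma is the backward counterpart of (\ref{small}).

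\begin{mylem}\label{L2}
Let $\chi(t):=(T-t+\delta)^{1/4}$. If $r\in\mathcal U^N$ and $r=\Delta r$, then
\[
\|\cB^{-1}r-r\|\lesssim\sqrt\delta\,\|r\|,\qquad\|\chi(\cB^{-1}r-r)\|\lesssim\delta\|r\|+\|\chi\,\cI r\| .
\]
\end{mylem}

\begin{proof}
Let $(\psi,Z)$ solve (\ref{psi}) for $\alpha=\cB^{-1}r$. By (\ref{B}), $|\alpha-r|\lesssim|\psi|+|Z|$, and the driver is $\mathcal Dr$ plus a bounded linear function of $(\psi,Z)$.

Put $\psi^0(t):=\E[\int_t^T\mathcal Dr\,d\tau\,|\,\cF_t]$. Since $\mathcal Dr=\Delta\mathcal Dr$, only $\tau\le t+\delta$ contributes, so $\|\psi^0\|\lesssim\delta\|r\|$. By (\ref{I}), the diffusion coefficient of $\psi^0$ is $Z^0=\cI\mathcal Dr$. The coefficients of $\mathcal D$ are Lipschitz, so $Z^0=\mathcal D\cI r+O(\delta^{3/2}\|r\|)$. Applying (\ref{bsde}) to $(\psi-\psi^0,Z-Z^0)$ gives
\[
\|\psi-\psi^0\|^2+\|Z-Z^0\|^2\lesssim\E\Big(\int_0^T(|\psi^0|+|Z^0|)\,dt\Big)^2\lesssim\|\psi^0\|^2+\|\chi Z^0\|^2,
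\]
because $\int_0^T\chi^{-2}dt\lesssim1$. Both claims follow, the first by (\ref{I}).
\end{proof}

We now reduce the game to the equation $v=\bPi Jv$ for the recent part of the average control. Put $\mathbf A:=A+E+B\Theta$ and $\mathbf C:=\wt C+\wt F+\wt D\Theta$. For $v\in\mathcal U$ let
\begin{equation}\label{Xv}
dX^v=(\mathbf AX^v+Bv)\,dt+(\mathbf CX^v+\wt Dv)\,dW_0,\qquad X^v(0)=0 .
\end{equation}

\begin{mylem}\label{L3}
Let $N$ be large and $\delta$ small, and let $\bu$ be an $\varepsilon$-Nash equilibrium for a $\delta$-pattern. Put
\[
v:=\Delta u^{(N)},\qquad\vartheta:=(\sqrt\delta+N^{-1/2})(1+\|v\|)+\sqrt\varepsilon .
\]
Then
\begin{gather}
\|v-\bPi Jv\|\lesssim\vartheta,\qquad\|\bu-\bar\bu\|\lesssim\|v\|+\vartheta,\label{e1}\\
\|x^{(N)}-\bar x-X^v\|_*+\|u^{(N)}-\bar u-\Theta X^v-v\|\lesssim\vartheta,\label{e2}\\
\|v\|\lesssim\|x^{(N)}-\bar x\|_*+\vartheta .\label{e3}
\end{gather}
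\end{mylem}

\begin{proof}
Put $r:=\Pi^\perp\gamma(\bu)$ and $\omega:=\alpha(\bu)-r$. Then $r=\Delta r$ and $\|r\|\lesssim1+\|\bu\|$. By Lemma \ref{L1},
\begin{equation}\label{omega}
\omega=\cB^{-1}r-r+O\big(\sqrt\varepsilon+(1+\|\bu\|)/N\big).
\end{equation}
By definition, $u_i=Ju^{(N)}+Y_i+r_i+\omega_i$, while $\Pi_iu_i=u_i$ and $\Pi_ir_i=0$. Applying $\Pi_i\Delta$ and averaging, and then applying $I-\Pi_i$, we get
\begin{equation}\label{basic}
v-\bPi Jv=\frac1N\sum_i\Pi_i\Delta(Y_i+\omega_i),\qquad r_i=-(I-\Pi_i)(Jv+\Delta Y_i+\Delta\omega_i).
\end{equation}
By (\ref{small}), (\ref{omega}) and Lemma \ref{L2},
\[
\|\Delta Y\|+\|\omega\|\lesssim(\sqrt\delta+1/N)(1+\|\bu\|)+\sqrt\varepsilon .
\]
By Lemma \ref{L1} and (\ref{basic}),
\[
\|\bu-\bar\bu\|\lesssim\|r\|+\|\omega\|+N^{-1/2}\lesssim\|v\|+\|\Delta Y\|+\|\omega\|+N^{-1/2}.
\]
For large $N$ and small $\delta$ the terms containing $\|\bu\|$ can be absorbed. This gives $\|\Delta Y\|+\|\omega\|\lesssim\vartheta$ and (\ref{e1}).

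Next, apply $I-\Delta$ to $(I-J)u^{(N)}=Y^{(N)}+r^{(N)}+\omega^{(N)}$. The result is
\[
u^{(N)}=\Theta x^{(N)}-\bR^{-1}\Phi+v+O(\vartheta).
\]
Substitute this in the average of (\ref{state}). The terms $\xi^{(N)}-\E\xi_1$ and $\frac1N\sum_j\int\sigma_jdW_j$ are $O(\vartheta)$, so (\ref{e2}) follows.

Finally, (\ref{Xv}), It\^o's isometry and (\ref{I}) give $\|\wt Dv\|\lesssim\|X^v\|_*+\sqrt\delta\|v\|$. By (\ref{J}) and (\ref{e1}), $\|v\|\lesssim\|\wt Dv\|+\vartheta$. Together with (\ref{e2}), this proves (\ref{e3}).
\end{proof}

The reduction has a converse.

\begin{mylem}\label{L4}
Let $N$ be large, $v=\Delta v\in\mathcal U$ and $\varrho:=\|v-\bPi Jv\|+(\sqrt\delta+1/N)\|v\|$. There is an admissible $\bw$ with
\[
\Delta w^{(N)}=v+O(\varrho),\qquad\Pi\cN\bw=O(\varrho).
\]
The profile $\bu=\Pi\bar\bu+\bw$ is $O(\varrho^2+\delta+1/N)$-Nash, and $\Delta u^{(N)}=v+O(\varrho+\sqrt\delta)$.
\end{mylem}

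\begin{proof}
Let $r_i:=-(I-\Pi_i)Jv$, $\bw':=\cA^{-1}r$ and $\bw:=\Pi\bw'$. By (\ref{factor}) and Lemma \ref{L2}, $\cN\bw'=r+O(\varrho)$. By (\ref{small}), $\cS\Delta\bw'=r+O(\varrho)$. The operator $\cS$ also maps $(\Pi_iJv)_i$ to $r+O(\varrho)$. Hence $\Delta\bw'=(\Pi_iJv)_i+O(\varrho)$, and so $\bw-\bw'=-\Pi^\perp\Delta\bw'=O(\varrho)$. Since $\Pi r=0$, the claims on $\bw$ follow. Those on $\bu$ follow from Lemma \ref{L1} and $\Pi\bar\bu=\bar\bu+O(\sqrt\delta)$.
\end{proof}

For the staggered pattern we will use the following test processes. Given $\lambda>1$ and $N$ with $1/\lambda+1/N\le1$, put
\[
\theta^\lambda(t):=\mathbf 1_{\{t\ge\delta\}}\operatorname{sign}\big(W_0(t-\delta/\lambda)-W_0(t-\delta/\lambda-\delta/N)\big).
\]
Agent $i$ knows $\theta^\lambda(t)$ at time $t$ if $i/N\le1/\lambda$. Its estimate of $\theta^\lambda(t)$ is zero if $i/N\ge1/\lambda+1/N$. Therefore
\begin{equation}\label{theta}
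\Delta\theta^\lambda=\theta^\lambda,\qquad|\bPi\theta^\lambda-\theta^\lambda/\lambda|\le2/N .
\end{equation}

\subsection{Uniform solvability under small delays}

\begin{mythm}\label{T1}
Let Assumptions \ref{A1} and \ref{A2} hold. The following are equivalent.

(a) For every $t\in[0,T]$, $J(t)$ has no real eigenvalue greater than one.

(b) There are $N_0$ and $\delta_0>0$ such that the games with $N\ge N_0$ and arbitrary $\delta$-patterns, $\delta\le\delta_0$, are uniformly solvable.

If they hold, then for large $N$ and small $\delta$ every $\varepsilon$-Nash equilibrium satisfies
\begin{equation}\label{rate}
\|\bu-\bar\bu\|^2+\|x^{(N)}-\bar x\|_*^2\lesssim\frac1N+\delta+\varepsilon .
\end{equation}
For $\delta=0$ and large $N$, uniform solvability and (\ref{rate}) hold without (a).
\end{mythm}

\begin{proof}
By Lemma \ref{L1}(ii), uniform solvability means that $\Pi\cN\Pi$ has a uniformly bounded inverse on the range of $\Pi$. For $\delta=0$ we have $\Pi=I$ and $v=0$, so the last assertion follows from Lemmas \ref{L1} and \ref{L3}.

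Assume (a). Then $(I-sJ(t))^{-1}$ is continuous in $(s,t)\in[0,1]\times[0,T]$. On scalar processes, $\bPi$ and multiplication by $t$ are commuting self-adjoint operators, and $0\le\bPi\le I$. Their functional calculus gives
\begin{equation}\label{res}
\|(I-\bPi J)^{-1}\|\le\max_{s,t}|(I-sJ(t))^{-1}| .
\end{equation}
The equation $\Pi\cS\bu=\mathbf h$ between admissible profiles is thus solved uniquely by $u^{(N)}=(I-\bPi J)^{-1}h^{(N)}$ and $u_i=h_i+\Pi_iJu^{(N)}$. So $\Pi\cS\Pi$ is uniformly invertible.

We use the Schur complement formula. If an operator $\mathcal X$ and its compression $\Pi^\perp\mathcal X^{-1}\Pi^\perp$ are invertible, then so is $\Pi\mathcal X\Pi$, and
\[
(\Pi\mathcal X\Pi)^{-1}=\Pi\mathcal X^{-1}\Pi-\Pi\mathcal X^{-1}\Pi^\perp\big(\Pi^\perp\mathcal X^{-1}\Pi^\perp\big)^{-1}\Pi^\perp\mathcal X^{-1}\Pi .
\]
With $\mathcal X=\cS^{-1}$ and the two projections exchanged, it shows that $\Pi^\perp\cS^{-1}\Pi^\perp$ is uniformly invertible. Since $\cA^{-1}=\cS^{-1}+\cS^{-1}\cY\cA^{-1}$, (\ref{small}) gives $\Pi^\perp\cA^{-1}=\Pi^\perp\cS^{-1}+O(\sqrt\delta)$. Lemma \ref{L2} gives $\cB^{-1}\Pi^\perp=\Pi^\perp+O(\sqrt\delta)$. Hence, by (\ref{factor}),
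\[
\Pi^\perp\cN^{-1}\Pi^\perp=\Pi^\perp\cS^{-1}\Pi^\perp+O(\sqrt\delta+1/N).
\]
This operator is uniformly invertible for large $N$ and small $\delta$. The formula with $\mathcal X=\cN$ now proves (b). By (\ref{e1}) and (\ref{res}), $\|v\|\lesssim\vartheta$, hence $\|v\|\lesssim\sqrt\delta+N^{-1/2}+\sqrt\varepsilon$. Then (\ref{rate}) follows from (\ref{e1}) and (\ref{e2}).

Conversely, suppose that $J(t_0)e=\lambda e$ with $e\ne0$ and $\lambda>1$. Take the staggered pattern and $v=e\,\theta^\lambda\mathbf 1_{\{|t-t_0|<h\}}$ with $\delta<h/2$. By (\ref{theta}), $\varrho\lesssim(h+\sqrt\delta+1/N)\|v\|$. By Lemma \ref{L4}, $\|\Pi\cN\bw\|/\|\bw\|$ can be made arbitrarily small, so (b) fails.
\end{proof}

\begin{myremark}
If $Je=\lambda e$, then $e^\top\bR e=(1-\lambda)e^\top\cR e$. So the positivity of $\bR$ assumed in \cite{SS} implies (a). If $\bR$ is symmetric, for instance if $k=1$, the two conditions are equivalent. The production planning model of \cite{SS} has $\wt D=0$ and hence satisfies (a).
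\end{myremark}

\subsection{Limits of approximate Nash equilibria}

Let $\mathcal C(t)$ be the set of finite sums of matrices $ee^\top$, where $e\in\mathbb R^k$ and $J(t)e=\lambda e$ for some $\lambda>1$. Equivalently,
\begin{equation}\label{cone}
\mathcal C(t)=\big\{\Sigma=\Sigma^\top\ge0:\ (J(t)-I)\Sigma\text{ is symmetric and positive semidefinite}\big\}.
\end{equation}
One inclusion is clear. For the other, write $\Sigma=VV^\top$ with $V$ of full column rank. The symmetric matrix $J\Sigma=\Sigma J^\top$ has its range in that of $V$, so $J\Sigma=VHV^\top$ with $H=H^\top\ge I$. Then $JV=VH$, and an orthogonal diagonalization of $H$ writes $\Sigma$ as a sum of at most $k$ terms of the required form.

Call $(W_0,M)$ an {\it admissible noise} if, on some filtered probability space, $W_0$ is a Brownian motion and $M$ is a continuous square-integrable $\mathbb R^k$-valued martingale with
\[
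M(0)=0,\qquad\langle M,W_0\rangle=0,\qquad d\langle M\rangle_t=\Sigma(t)\,dt,\qquad\Sigma(t)\in\mathcal C(t)\ \text{ a.e.}
\]
Associate with it the solution of
\begin{equation}\label{limit}
dX=\mathbf AX\,dt+\mathbf CX\,dW_0+\wt D\,dM,\qquad X(0)=0 .
\end{equation}

\begin{mythm}\label{T2}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $0<\delta_N\to0$.

(i) For each $N$, take an $\varepsilon_N$-Nash equilibrium for some $\delta_N$-pattern. Suppose that $\varepsilon_N\to0$ and that the $|u^{(N)}|^2$ are uniformly integrable for $dt\otimes d\mathbb P$. Then $(W_0,x^{(N)})$ is tight in the uniform topology. Every limit law is that of $(W_0,\bar x+X)$ for some admissible noise.

(ii) Conversely, for every admissible noise there is such a sequence, for the staggered patterns, along which $(W_0,x^{(N)})$ converges in law to $(W_0,\bar x+X)$.

In particular, $(W_0,\bar x)$ is the only possible limit if and only if, for almost every $t$, $J(t)$ has no real eigenvalue greater than one.
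\end{mythm}

\begin{proof}
(i) Let $v_N:=\Delta u^{(N)}$ and $M^N:=\int v_N\,dW_0$. By Jensen's inequality, $|v_N|^2$ is uniformly integrable. So the brackets $\langle M^N\rangle=\int v_Nv_N^\top dt$ are tight and uniformly integrable, and their limits are absolutely continuous. By (\ref{I}) and tightness, $\langle M^N,W_0\rangle=\int v_N\,dt\to0$ uniformly in probability.

By the standard limit theorems for continuous martingales \cite[Chapters VI and IX]{JS}, the triples $(W_0,M^N,\langle M^N\rangle)$ converge in law along subsequences to $(W_0,M,\langle M\rangle)$. In the filtration generated by the limit, $W_0$ is a Brownian motion and $M$ is a square-integrable martingale with $\langle M,W_0\rangle=0$ and $d\langle M\rangle=\Sigma\,dt$. The integrators in (\ref{Xv}) have bounded expected variations and brackets. By the stability theorem for SDEs \cite{KP} and (\ref{e2}), $x^{(N)}$ converges jointly with them to $\bar x+X$.

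It remains to check that $\Sigma(t)\in\mathcal C(t)$. Let $t_0<t_1<t_2$, and let $\phi\ge0$ be a bounded continuous function of the path of $(W_0,M^N)$ up to $t_0$. For large $N$, multiplication by $\phi\mathbf 1_{[t_1,t_2]}$ commutes with $\bPi$. Put $y:=Jv_N$. By (\ref{e1}), $v_N=\bPi y+o(1)$, so
\[
\E\int_{t_1}^{t_2}\phi\,(J-I)v_Nv_N^\top dt=\E\int_{t_1}^{t_2}\phi\,\big((I-\bPi)y\big)(\bPi y)^\top dt+o(1).
\]
The main term on the right is the Gram matrix of the components of $(\phi\mathbf 1_{[t_1,t_2]}\bPi(I-\bPi))^{1/2}y$. In the limit, $\E\int_{t_1}^{t_2}\phi\,(J-I)\Sigma\,dt$ is therefore symmetric and positive semidefinite. Such test processes determine measures on the predictable $\sigma$-field, so (\ref{cone}) holds a.e.

(ii) {\it Step 1: elementary noises.} By measurable selection, $\Sigma=\sum_{l\le k}e_le_l^\top$ with predictable $e_l$ satisfying $Je_l=\lambda_le_l$ and predictable $\lambda_l>1$. Round the $\lambda_l$ to a finite grid of mesh $h$, split each $e_l$ according to the rounded value, and perturb these values to make them distinct. We obtain finitely many distinct constants $\lambda_l>1$ and predictable $e_l$ with
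\[
\Sigma=\sum_le_le_l^\top,\qquad|Je_l-\lambda_le_l|\le2h|e_l| .
\]
On an extension of the space, $M=\sum_l\int e_l\,d\beta_l$, where $(W_0,\beta)$ is a standard Brownian motion.

Approximate $(e_l)$ in $L^2$ by a bounded adapted step process that vanishes near $t=0$. By the transfer theorem \cite[Theorem 6.10]{Ka}, we can keep its joint law with $(W_0,\beta)$ while making each step a function of the past of $(W_0,\beta)$ and of an independent uniform variable. This variable can be read near $t=0$ from one more component of $\beta$, whose coefficient is zero. After a further $L^2$ approximation, each step is a bounded continuous function of the path of $(W_0,\beta)$ up to a time strictly before the step begins.

We call the result an elementary noise. We have found elementary noises for which $(W_0,M)$ converges in law to the given pair, $\sum_l\|Je_l-\lambda_le_l\|^2\to0$, and $\sum_l|e_l|^2$ is uniformly integrable.

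{\it Step 2: realization.} Fix an elementary noise and put $\beta^N_l:=\int\theta^{\lambda_l}dW_0$. For large $N$ and $t\ge\delta_N$, the $\theta^{\lambda_l}(t)$ are independent symmetric signs, independent of $\cF_{t-\delta_N}$. By (\ref{I}), the time integrals of $\theta^{\lambda_l}$ and of $\theta^{\lambda_l}\theta^{\lambda_j}$, $j\ne l$, tend to zero. So $(W_0,\beta^N)$ converges in law to $(W_0,\beta)$.

Let $e^N_l$ be the functional $e_l$ evaluated at $(W_0,\beta^N)$. For large $N$, $e_l^N(t)$ is $\cF_{(t-\delta_N)^+}$-measurable. Put $v_N:=\sum_le^N_l\theta^{\lambda_l}$. Then $v_N=\Delta v_N$, and $(W_0,\int v_NdW_0)$ converges in law to the elementary noise. By (\ref{theta}) and the orthogonality of the signs,
\[
\limsup_{N\to\infty}\|v_N-\bPi Jv_N\|^2\le\sum_l\|Je_l-\lambda_le_l\|^2 .
\]

Now let the elementary noise change slowly enough with $N$. Then $\|v_N-\bPi Jv_N\|\to0$, the pair $(W_0,\int v_NdW_0)$ converges in law to the given noise, and $\sum_l|e_l^N|^2$ is uniformly integrable. So is $|v_N|^2$, because
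\[
\E\big[|v_N(t)|^4\,\big|\,\cF_{(t-\delta_N)^+}\big]\le3\Big(\sum_l|e_l^N(t)|^2\Big)^2 .
\]
Splitting $v_N$ into a bounded part and a part small in $L^2$ shows that $|X^{v_N}|^2$ is uniformly integrable too. Lemma \ref{L4} gives $o(1)$-Nash equilibria with $\Delta u^{(N)}=v_N+o(1)$. By (\ref{e2}), $|u^{(N)}|^2$ is uniformly integrable, and the convergence follows as in (i).

For the last assertion, if $\mathcal C(t)=\{0\}$ a.e., then $M=0$. Otherwise take $M=\int e\,d\beta$, with $e(t)$ a measurable choice of unit eigenvector for an eigenvalue greater than one where there is one, and $e(t)=0$ elsewhere. By (\ref{J}), $\wt De\ne0$ wherever $e\ne0$. Hence $X\ne0$.
\end{proof}

\subsection{Exact equilibria and comparison with the fixed-point method}

Theorem \ref{T2} always allows $M=0$. Indeed, $\Pi\bar\bu$ is $O(\delta+1/N)$-Nash by Lemma \ref{L4}. We now show that exact equilibria cannot choose $M=0$. Let $\kappa:=\Theta\bar\sigma$, the coefficient of $dW_0$ in the mean equilibrium control $\bar u$.

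\begin{myassump}\label{A3}
(i) For every $t$, $J(t)$ has a real eigenvalue greater than one, and all such eigenvalues are algebraically simple.

(ii) Let $\lambda_1(t)<\dots<\lambda_p(t)$ be these eigenvalues and $H_1(t),\dots,H_p(t)$ their spectral projections. Then $\|H_l\kappa\|>0$ for some $l$.
\end{myassump}

Under (i), $p$ is constant and $\lambda_l,H_l$ are continuous, because simple real eigenvalues persist and none can cross $1$. For a scalar control, Assumption \ref{A3} says only that $\bR<0$ and $\kappa\not\equiv0$.

\begin{mythm}\label{T3}
Let Assumptions \ref{A1}, \ref{A2} and \ref{A3} hold. For every $\Lambda\ge1$ there are $c>0$ and $\delta_0>0$ with the following property. If
\[
0<\delta\le\delta_0,\qquad N\delta\ge1/\Lambda,\qquad0\le\varepsilon\le\Lambda\delta^2,
\]
then every $\varepsilon$-Nash equilibrium for the staggered pattern satisfies
\[
\|\Delta u^{(N)}\|^2\ge c,\qquad\E\sup_{0\le t\le T}|x^{(N)}(t)-\bar x(t)|^2\ge c .
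\]
\end{mythm}

\begin{proof}
Constants may now depend on $\Lambda$. We keep the notation $v,r,\omega$ of Lemma \ref{L3} and its proof. Since $1/N\le\Lambda\delta$, we have $\vartheta\lesssim\sqrt\delta(1+\|v\|)$. By (\ref{e3}), it suffices to bound $\|v\|$ from below. So assume $\|v\|\le1$. Then $\|\bu\|+\|r\|+\|m\|\lesssim1$.

{\it Step 1: the equation for the kernel.} In the staggered pattern, $\Pi_i$ multiplies kernels by $\mathbf 1_{\{a\ge\delta_i\}}$. News of age $a$ is known to the fraction $s(a):=\lfloor Na/\delta\rfloor/N$ of the agents. By (\ref{basic}) and (\ref{m}), for $t+a\le T$,
\begin{equation}\label{kernel}
\big(I-s(a)J(t+a)\big)\wh v(t,a)=U(t,a)+\Omega(t,a)+O\big(\sqrt\delta\,m(t)\big),
\end{equation}
where
\[
U(t,a):=\frac1N\sum_{\delta_i\le a}\varsigma_i(t),\qquad\Omega(t,a):=\frac1N\sum_{\delta_i\le a}\wh\omega_i(t,a).
\]
In (\ref{kernel}) and in the other formulas for kernels, $O(\cdot)$ is a pointwise bound. By the Cauchy--Schwarz inequality,
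\begin{equation}\label{holder}
|\Omega|\le|\wh\omega|,\qquad|U|\le m,\qquad|U(t,a)-U(t,a')|\le\Big(\frac{|a-a'|}\delta+\frac1N\Big)^{1/2}m(t).
\end{equation}
Write $y:=a/\delta$, $s_l(t):=1/\lambda_l(t)$ and $\rho:=\min_l|y-s_l(t)|$. The $s_l$ stay away from $0$, from $1$ and from each other. We have
\begin{equation}\label{pole}
I-s(a)J(t+a)=I-yJ(t)+O(\delta),\qquad(I-yJ(t))^{-1}=\sum_l\frac{s_lH_l}{s_l-y}+O(1).
\end{equation}

{\it Step 2: $\|\chi\omega\|\lesssim\delta$.} Lemma \ref{L3} gave only $\|\omega\|\lesssim\sqrt\delta$. That would allow $\Omega$ to cancel $U$ near the poles, so we need a better bound.

Let $\mu\ge1$ be a large constant, and let $\delta$ be small depending on $\mu$. The implied constants in this step do not depend on $\mu$. On $\{\rho\ge\mu\delta\}$, (\ref{pole}) shows that the inverse of $I-s(a)J(t+a)$ is $O(1/\rho)$ and differs from $(I-yJ(t))^{-1}$ by $O(\delta/\rho^2)$. On this set, (\ref{kernel}) and (\ref{holder}) therefore give
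\begin{equation}\label{expand}
\wh v(t,a)=\sum_l\frac{s_lH_lU(t,\delta s_l)}{s_l-y}+O\Big(m(t)\big(\rho^{-1/2}+\delta\rho^{-2}\big)+\frac{|\wh\omega(t,a)|}{\rho}\Big).
\end{equation}
The poles are odd, so their integrals have cancellations. For $b\in[0,1]$,
\[
\int_0^b\mathbf 1_{\{|y-s_l|\ge\mu\delta\}}\frac{dy}{s_l-y}=\log\frac{s_l}{|s_l-b|\vee\mu\delta}.
\]
Removing the windows around the other poles changes this by $O(1)$. Moreover,
\[
\int_{\{\rho\ge\mu\delta\}}(\rho^{-1/2}+\delta\rho^{-2})\,da\lesssim\delta,\qquad
\int_{\{\rho\ge\mu\delta\}}\rho^{-2}da\lesssim\frac1\mu,\qquad
\int_{\{\rho<\mu\delta\}}da\lesssim\mu\delta^2 .
\]
Let $|\cdot|_2$ be the norm of $L^2(0,\delta)$ in the variable $a$. Put
\[
b_i(t):=\frac iN\wedge\frac{T-t}\delta,\qquad\ell_i(t):=1+\sum_l\big|\log\big(|s_l(t)-b_i(t)|\vee\delta\big)\big| .
\]
Integrating (\ref{expand}), and using the Cauchy--Schwarz inequality on $\{\rho<\mu\delta\}$, we get
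\begin{equation}\label{int}
\Big|\int_0^{\delta_i}\wh v(t,a)\,da\Big|\lesssim\delta\,\ell_i(t)m(t)+\sqrt\mu\,\delta\,|\wh v(t,\cdot)|_2+\mu^{-1/2}|\wh\omega(t,\cdot)|_2 .
\end{equation}
For $t\le T-\delta$, comparison with an integral gives $\frac1N\sum_i\ell_i(t)^2\lesssim1+(\log\delta)^2/N\lesssim1$. For $t>T-\delta$ we have $\chi(t)\ell_i(t)\lesssim\delta^{1/4}|\log\delta|\lesssim1$. Also $\chi(t)\le2\chi(t+a)$ whenever $a\le\delta$ and $t+a\le T$.

By (\ref{basic}),
\[
\wh r_i(t,a)=-\mathbf 1_{\{a<\delta_i\}}\big(J(t+a)\wh v+\wh Y_i+\wh\omega_i\big)(t,a).
\]
Since $J(t+a)=J(t)+O(\delta)$, (\ref{m}) and (\ref{int}) yield
\[
\|\chi\,\cI r\|\lesssim\sqrt\mu\,\delta+(\mu^{-1/2}+\sqrt\delta)\|\chi\omega\| .
\]
On the other hand, $\sqrt\varepsilon+1/N\lesssim\delta$, so (\ref{omega}) and Lemma \ref{L2} give $\|\chi\omega\|\lesssim\delta+\|\chi\,\cI r\|$. Fixing $\mu$ large and then taking $\delta$ small proves the claim.

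{\it Step 3: the lower bound.} Choose $l$ and $T'<T$ such that $\|H_l\kappa\|'>0$, where $\|\cdot\|'$ is the norm over $[0,T']$. Let $\nu\ge1$ be another large constant, and let $\delta$ be small depending on $\nu$. In the window $|y-s_l(t)|\le\nu\delta$, (\ref{pole}) gives $H_l(t)(I-s(a)J(t+a))=O(\nu\delta)$. Multiplying (\ref{kernel}) by $H_l(t)$ and using (\ref{holder}), we find that in this window
\[
|H_lU(t,\delta s_l)|\lesssim\nu\delta|\wh v(t,a)|+|\wh\omega(t,a)|+\sqrt{\nu\delta}\,m(t).
\]
The window has length $2\nu\delta^2$ in $a$, and $\chi$ is bounded below on $[0,T'+\delta]$. Take $L^2$ norms over the window and over $t\le T'$, use Step 2, and divide by $\sqrt\nu\,\delta$. This gives
\begin{equation}\label{upper}
\|H_lU(\cdot,\delta s_l)\|'\lesssim\sqrt\nu\,\|v\|+\nu^{-1/2}+\sqrt{\nu\delta}.
\end{equation}

The $W_0$-column of $U(t,\delta s_l)$ is
\[
-\frac1N\sum_{i\le Ns_l}\cR^{-1}\big(\wt P\sigma_{i0}+\wt K\sigma_0^{(N)}\big).
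\]
By (\ref{e1}), replacing $\bu$ with $\bar\bu$ changes it by $O(\|v\|+\sqrt\delta)$ in norm. Under $\bar\bu$, the conditional independence used in Lemma \ref{L1}(iii) shows that it equals
\[
-s_l\cR^{-1}(\wt P+\wt K)\bar\sigma+O(N^{-1/2})=s_l(I-J)\kappa+O(\sqrt\delta).
\]
Since $s_lH_l(I-J)=(s_l-1)H_l$, (\ref{upper}) becomes
\[
\|H_l\kappa\|'\lesssim\sqrt\nu\,\|v\|+\nu^{-1/2}+\sqrt{\nu\delta},
\]
with a constant independent of $\nu$. The left side is a fixed positive number. Choosing $\nu$ large and then $\delta_0$ small bounds $\|v\|$ from below.
\end{proof}

\begin{myremark}
Theorem \ref{T3} does not assert that an equilibrium exists. It says that there is none near the fixed-point solution. Section 4 shows that both nonexistence and convergence to another limit occur. For a sequence covered by both Theorem \ref{T2}(i) and Theorem \ref{T3}, every limiting noise satisfies $\E|M(T)|^2\ge c$, since $\E|M(T)|^2$ is the limit of $\|\Delta u^{(N)}\|^2$.
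\end{myremark}

\section{An application to a hedging problem}

Consider $N\ge3$ traders. Each has the exposure $W_0(t)$ to the common risk and holds the hedge $u_i(t)$. The hedging error and the cost of trader $i$ are
\begin{equation}\label{hedge}
dz_i=(u_i-W_0)\,dW_0,\quad z_i(0)=0,\qquad\mathcal J_i=\frac12\E\big(z_i(T)-2z^{(N)}(T)\big)^2 .
\end{equation}
Thus each trader tracks twice the average result.

This is (\ref{state})--(\ref{cost}) with $x_i=(z_i,W_0)^\top$,
\[
\wt C=\begin{pmatrix}0&-1\\0&0\end{pmatrix},\quad\wt D=\begin{pmatrix}1\\0\end{pmatrix},\quad\wt g=\begin{pmatrix}0\\1\end{pmatrix},\quad G=\begin{pmatrix}1&0\\0&0\end{pmatrix},\quad\Gamma_0=2I,
\]
and all other coefficients zero. Equations (\ref{P}) and (\ref{K}) are solved by $P=G$ and $K=-2G$. So $\cR=1$, $\bR=-1$, $J=2$ and $\kappa=1$, and Assumptions \ref{A1}, \ref{A2} and \ref{A3} hold.

\begin{mythm}\label{T4}
For $\delta=0$, the game (\ref{hedge}) has the unique Nash equilibrium $u_i=W_0$, with $z_i\equiv0$. For the staggered pattern with $0<\delta\le T$, the following hold.

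(i) If $N$ is even, there is no Nash equilibrium.

(ii) If $N$ is odd, there is exactly one. As $N\to\infty$ through odd integers and $\delta\to0$,
\[
\Big(W_0,\frac{z^{(N)}}{\sqrt{N\delta}}\Big)\longrightarrow\Big(W_0,\frac\pi4\beta\Big)\quad\text{in law},
\]
where $\beta$ is a Brownian motion independent of $W_0$.

(iii) If $\delta\to0$, $N\delta$ is bounded below and $\varepsilon/\delta^2\to\infty$, then for small $\delta$ there are $\varepsilon$-Nash equilibria along which $\|z^{(N)}\|_*\to0$.
\end{mythm}

\begin{proof}
Put $h:=u^{(N)}-W_0$, so that $z^{(N)}=\int h\,dW_0$. By It\^o's isometry, $\mathcal J_i=\frac12\|u_i-W_0-2h\|^2$. The coefficient of $u_i$ inside the norm is $1-2/N\ne0$. So the most that trader $i$ can gain by deviating is $\frac12\|u_i-\Pi_i(W_0+2h)\|^2$, and the Nash equilibria are given by
\[
u_i=\Pi_i(W_0+2h),\qquad W_0+h=\bPi(W_0+2h).
\]
Applying $I-\Delta$ gives $h=\Delta h$, which settles the case $\delta=0$. For $\delta>0$, the remaining equation is
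\[
(1-2s(a))\,\wh h(t,a)=(s(a)-1)\,(1,0,\dots,0).
\]
If $N$ is even, then $s(a)=1/2$ on an interval. This proves (i).

If $N$ is odd, the equation determines $h$. It is a centered Gaussian process whose values at times more than $\delta$ apart are independent. Its variance is at most $\sigma_N^2$, with equality for $t\ge\delta$, where
\[
\sigma_N^2:=\frac\delta N\sum_{j=0}^{N-1}\Big(\frac{N-j}{N-2j}\Big)^2=\frac{N\delta}4\sum_{j=0}^{N-1}\Big(\frac1{N-2j}+\frac1N\Big)^2=\frac{\pi^2}{16}N\delta\,(1+o(1)).
\]
Here we used that the inverse squares of all odd integers sum to $\pi^2/4$. Consequently $\sigma_N^{-2}\int_0^th^2d\tau\to t$ and $\sigma_N^{-1}\int_0^th\,d\tau\to0$ in $L^2$. The martingale central limit theorem gives (ii).

For (iii), let $\nu\to\infty$ with $\nu\delta\to0$ and $4T\nu\delta^2\le\varepsilon$. Eventually $\nu\delta\ge2/N$. Let $h'=\Delta h'$ have the kernel $\frac{s(a)-1}{1-2s(a)}(1,0,\dots,0)$ where $|a/\delta-1/2|\ge\nu\delta$, and zero elsewhere. Then $\|h'\|^2\lesssim1/\nu$.

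Take $u_i:=\Pi_i(W_0+2h')$. Then $h=\Delta h$, and the kernel of $h-h'$ is bounded by one and vanishes outside the excluded window. So $\|h-h'\|^2\le2T\nu\delta^2$. Each trader can gain at most $2\|h-h'\|^2\le\varepsilon$, and $\|h\|\to0$.
\end{proof}

For example, let $\delta=1/N$ with $N$ odd. No trader is more than $1/N$ behind the market, and the equilibrium is unique. Yet the average hedging error converges to $\frac\pi4\beta$, while the fixed-point method predicts zero. If instead $N\delta\to0$, part (ii) gives $z^{(N)}\to0$. Together with part (iii), this shows that neither the lower bound on $N\delta$ nor the bound $\varepsilon=O(\delta^2)$ in Theorem \ref{T3} can be relaxed in order.

\section{Conclusion}

For LQ games with regular deterministic coefficients and solvable limiting Riccati equations, we have determined when the direct method is insensitive to small observation delays. The condition is that $J(t)$ has no real eigenvalue greater than one. When it fails on a set of positive measure, the limit can carry an additional common noise, and we have described all such noises under uniform integrability. Under Assumption \ref{A3}, staggered delays with $N\delta$ bounded below exclude every exact equilibrium near the fixed-point solution.

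Three questions remain open: (i) which noises of Theorem \ref{T2} are limits of exact equilibria when $N\delta\to\infty$; (ii) what replaces Theorem \ref{T3} when real eigenvalues collide; (iii) whether nonlinear coefficients or closed-loop strategies suppress the resonance.

\end{document}
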